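\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf The limits of online optimization for smooth nonconvex costs moving at constant velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online optimization of a cost which is translated at an unknown constant velocity of norm at most $V$. The cost is only assumed to be bounded below with an $L$-Lipschitz gradient. We show that a double integrator algorithm reaches any gradient norm $\eps>LV/\sqrt3$ in a time independent of the dimension $n$, and that no algorithm, even a randomized one, has a smaller threshold. Below the threshold, the optimal deterministic time is $(LV/(\sqrt3\eps))^{n+o(n)}$. In fixed dimension $n\ge2$, it is $\Theta(\eps^{-n})$ if cost values are measured and $\exp(\Theta(\eps^{-n}))$ if only gradients are. A deterministic gradient algorithm with zero steady-state error for all such costs exists if and only if $n=1$. With cost values, a square summable error can be guaranteed if and only if $n\le2$.
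\end{abstract}

\section{INTRODUCTION}

An online optimization algorithm must follow the solution of a changing problem while taking one measurement per time step. When the form of the change is known, the internal model principle suggests building a copy of it into the algorithm \cite{BCZ,BV}. This gives exact tracking for several classes of costs. Bounds on the achievable rate are known for quadratic costs \cite{WPS,VB1}, and a synthesis procedure is known for strongly convex costs \cite{VB2}. Wu, Petersen, Ugrinovskii and Shames \cite{WPUS} obtained a global result for certain nonconvex costs. They consider
\begin{equation}\label{cost}
f(x,t)=\varphi(x-at),\qquad x\in\R^n,
\end{equation}
with unknown $\varphi$ and $a$, and the double integrator algorithm
\begin{equation}\label{di}
x_{t+1}=2x_t-x_{t-1}-\alpha g_t+\gamma g_{t-1},
\end{equation}
where $g_t=\nabla_xf(x_t,t)$. They prove that the steady-state error is zero when $\nabla\varphi$ lies in a sector about the minimizer.

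A sector bound allows only one stationary point, so it excludes most nonconvex costs. For $a=0$ no such condition is needed to obtain $g_t\to0$, since gradient descent achieves this whenever $\varphi$ is bounded below and has a Lipschitz gradient. We ask what becomes of this basic fact when $a$ is unknown.

\begin{definition}
Given $L,V>0$, let $\G_{L,V}$ be the class of costs (\ref{cost}) such that $\|a\|\le V$, $\varphi$ is bounded below, and $\nabla\varphi$ is $L$-Lipschitz. Given $\Delta>0$, let $\G_{L,V,\Delta}$ be the subclass in which $\varphi(0)-\inf\varphi\le\Delta$.
\end{definition}

Since the motion is described by one constant vector, one might expect a sufficiently elaborate algorithm to learn it and recover the static guarantee. We show that this is false, even for nonlinear algorithms with unlimited memory. Among algorithms whose running time is independent of the dimension, the recursion (\ref{di}) with suitable gains already attains the best possible accuracy, which is $LV/\sqrt3$. We also determine the time needed to go beyond this accuracy, and the dimensions in which gradient measurements suffice for zero steady-state error.

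Section \ref{s2} reviews earlier results and collects our tools. Section \ref{s3} states and proves the theorems, Section \ref{s4} illustrates them, and Section \ref{s5} concludes.

\section{Background and Preliminary Results}\label{s2}

\subsection{Nonconvex Tracking}
For gradients in the sector $[m,L]$, the rate obtained in \cite{WPUS} from the circle criterion is $\sqrt{(L-m)/(L+m)}$. For general nonconvex costs, the closest work is by Iwakiri, Kamijima, Ito and Takeda \cite{IKIT}. Under additional derivative bounds, their prediction-correction method reaches gradient norm $O(h)$, where $h$ is the sampling period. Translated costs are among their examples. Since $V$ is proportional to $h$, this is an error of order $V$. We know of no earlier result on whether such an error can be removed on $\G_{L,V}$.

\subsection{Oracle Complexity}
For $a=0$, gradient descent reaches gradient norm $\eps$ in $O(L\Delta/\eps^2)$ steps, which is optimal in high dimension \cite{CDHS}. Chewi, Bubeck and Salim \cite{CBS} showed that in one dimension cost values reduce the deterministic complexity from order $\eps^{-2}$ to order $\log(1/\eps)$. Our lower bounds use resisting oracles \cite{NY}. We also borrow the random rotation argument of \cite{CDHS}, and the constant gradient oracle and randomly shifted sawtooth of \cite{CBS}.

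\subsection{Preliminary Results}
Write $F_t=f(x_t,t)$ and $y_t=x_t-at$. Thus $F_t=\varphi(y_t)$ and $g_t=\nabla\varphi(y_t)$, but $y_t$ is not observed.

\begin{definition}
A \emph{gradient algorithm} sets $x_0=0$ and chooses $x_{t+1}$ as an arbitrary function of $g_0,\dots,g_t$. A \emph{value-gradient algorithm} may also use $F_0,\dots,F_t$. Algorithms are deterministic unless stated otherwise. A randomized algorithm is a measurable one which also uses a random seed.
\end{definition}

\begin{definition}
An algorithm has \emph{zero steady-state error} on a cost if $g_t\to0$. Let $N_g(\eps,n)$ be the least $T$ for which some gradient algorithm guarantees $\min_{t<T}\|g_t\|\le\eps$ on $\G_{L,V,\Delta}$. Define $N_v(\eps,n)$ in the same way for value-gradient algorithms.
\end{definition}

Under a sector bound, $\|g_t\|$ is comparable to the distance to the minimizer, so zero steady-state error has the same meaning as in \cite{WPUS}. Clearly $N_v\le N_g$. Since $\|g_0\|^2\le2L\Delta$, we always assume $0<\eps<\sqrt{2L\Delta}$.

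Replacing $\varphi(y)$ by $\varphi(Vy)/(LV^2)$ replaces $(L,V,\Delta,\eps)$ by $(1,1,\Delta/(LV^2),\eps/(LV))$. \emph{In all lemmas and in the rest of this section, $L=V=1$.}

Call two triples $(y,F,g)$ and $(y',F',g')$ \emph{compatible} if
\begin{multline}\label{C0}
\left|F'-F-\tfrac12\ip{g+g'}{y'-y}\right|+\tfrac14\|g'-g\|^2\\ \le\tfrac14\|y'-y\|^2 .
\end{multline}
Equivalently, for both signs $\sigma=\pm1$,
\begin{multline}\label{C}
\|y'-y+\sigma(g+g')\|^2\\ \ge4\sigma(F'-F)+2\|g\|^2+2\|g'\|^2 .
\end{multline}
The left side of (\ref{C}) is at least $\frac12\|y'-y\|^2-2\|g\|^2-2\|g'\|^2$. Hence a sufficient condition is
\begin{equation}\label{S}
\|y'-y\|^2\ge8\left(|F'-F|+\|g\|^2+\|g'\|^2\right).
\end{equation}

\begin{lemma}\label{ext}
If $\nabla\varphi$ is $1$-Lipschitz, any two triples $(y,\varphi(y),\nabla\varphi(y))$ are compatible. Conversely, any family of pairwise compatible triples, finite or infinite, arises in this way from some such $\varphi$ with $\inf\varphi\ge c:=\inf(F-\frac12\|g\|^2)$.
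\end{lemma}
\begin{proof}
Apart from the bound on $\inf\varphi$, this is Wells' extension theorem, in the form given in \cite[Proposition 3.2 and Theorem 3.4]{ALM}. There $\varphi+\frac12\|\cdot\|^2$ is the convex envelope of
\[
z\mapsto\inf_{(y,F,g)}\left\{F+\ip{g}{z-y}+\tfrac12\|z-y\|^2\right\}+\tfrac12\|z\|^2 .
\]
This function dominates the convex function $c+\frac12\|z\|^2$, so its envelope does too. (For finite families, see also \cite{DS}.)
\end{proof}

Our upper bounds use steps of the form
\begin{equation}\label{step}
x_{t+1}=x_t-g_t+v_t ,
\end{equation}
where $v_t$ estimates $a$. Put $w_t=v_t-a$, so that $y_{t+1}-y_t=w_t-g_t$. The usual quadratic upper bound on $\varphi$ gives
\begin{equation}\label{D1}
F_{t+1}\le F_t-\tfrac12\|g_t\|^2+\tfrac12\|w_t\|^2 .
\end{equation}
Also let $P_t=F_t-\inf\varphi-\frac12\|g_t\|^2\ge0$. Then (\ref{C}) with $\sigma=1$ gives
\begin{equation}\label{D2}
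P_{t+1}-P_t\le\tfrac14\|w_t\|^2+\tfrac12\ip{w_t}{g_{t+1}}-\tfrac34\|g_{t+1}\|^2 .
\end{equation}

For the deterministic lower bounds, we supply answers to the algorithm without fixing $a$. The queries $x_t$ then do not depend on $a$. Suppose that for some $a$ the triples $(y_t,F_t,g_t)$ are pairwise compatible. Lemma \ref{ext} then gives a cost on which, by induction on $t$, the algorithm makes exactly these queries and receives these answers. To find $a$, we draw it uniformly from the unit ball of a $k$-dimensional subspace with orthogonal projector $\Pi$. Since $y_t-y_s=x_t-x_s-(t-s)a$, a comparison of volumes gives
\begin{equation}\label{vol}
\Pr\left(\|\Pi(y_t-y_s)\|<r\right)\le\Big(\frac{r}{t-s}\Big)^k,\qquad s<t .
\end{equation}
Throughout, $u$ denotes a fixed unit vector.

\section{Main Result}\label{s3}

\begin{theorem}\label{T1}
Let $\eps^*=LV/\sqrt3$.

(a) Let $0<\eta\le1$. On $\G_{L,V,\Delta}$, the algorithm (\ref{di}) with $\alpha=(1+\eta)/L$, $\gamma=1/L$ and $x_1=-g_0/L$ satisfies
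\begin{equation}\label{disc}
\sum_{t\ge1}\frac{\eta}{(1+\eta)^t}\|g_t\|^2\le\frac{L^2V^2+4\eta L\Delta}{3-\eta}.
\end{equation}
Consequently, $\sup_nN_g(\eps,n)<\infty$ if $\eps>\eps^*$.

(b) If $\eps<\eps^*$, then $N_v(\eps,n)\ge\frac12(\eps^*/\eps)^{n-3}$ for $n\ge5$, and
\[
\lim_{n\to\infty}N_v(\eps,n)^{1/n}=\eps^*/\eps .
\]

(c) Let $\eps<\eps^*$ and $T\ge1$. If $n$ is large enough, then for every randomized value-gradient algorithm there is a cost in $\G_{L,V,\Delta}$ on which $\min_{t<T}\|g_t\|>\eps$ with probability at least $0.99$.
\end{theorem}

\begin{theorem}\label{T2}
For every $n\ge2$,
\begin{align*}
N_v(\eps,n)&\ge\tfrac12\left(LV/(4\eps)\right)^n,\\
N_v(\eps,n)&\le\left\lceil\max\left\{4L\Delta/\eps^2,\ (13LV/\eps)^n\right\}\right\rceil,\\
N_g(\eps,n)&\ge\left\lfloor L\Delta/(9\eps^2)\right\rfloor 2^{\frac12(LV/(16\eps))^n},\\
N_g(\eps,n)&\le\left\lceil4L\Delta/\eps^2\right\rceil 4^{(1+18LV/\eps)^n}.
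\end{align*}
In particular, $N_v=\Theta(\eps^{-n})$ and $\log N_g=\Theta(\eps^{-n})$ as $\eps\to0$.
\end{theorem}

\begin{theorem}\label{T3}
(a) A gradient algorithm with zero steady-state error on all of $\G_{L,V}$ exists if and only if $n=1$. For $n\ge2$, every gradient algorithm has $\limsup_t\|g_t\|=\infty$ on some cost in $\G_{L,V}$.

(b) A value-gradient algorithm with $\sum_t\|g_t\|^2<\infty$ on all of $\G_{L,V}$ exists if and only if $n\le2$. In that case one can achieve
\[
\sum_{t\ge0}\|g_t\|^2\le2L\left(\varphi(0)-\inf\varphi\right)+80L^2V^2 .
\]
For $n\ge4$, every value-gradient algorithm has $\limsup_t\|g_t\|=\infty$ on some cost in $\G_{L,V}$.

(c) For every $n$, there is a gradient algorithm with $\sum_t\|g_t\|^2<\infty$ on all costs in $\G_{L,V}$ such that $\liminf_{\|y\|\to\infty}\|\nabla\varphi(y)\|>0$.
\end{theorem}

\begin{remark}
Theorem \ref{T3}(c) shows that, for exact tracking, the sector condition can be weakened to the absence of nearly stationary points at infinity. Its general proof only establishes that an algorithm exists. When the lower limit exceeds $2LV$, the proof gives the explicit rule $x_{t+1}=x_t-g_t/L+v_t$, where $v_t$ is the projection of $x_t/t$ onto the ball of radius $V$.
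\end{remark}

The theorems follow from a sequence of lemmas. The first four concern the threshold $\eps^*$.

\begin{lemma}\label{Ldi}
The inequality (\ref{disc}) holds.
\end{lemma}
\begin{proof}
The algorithm is (\ref{step}) with $v_0=0$ and $v_{t+1}=v_t-\eta g_{t+1}$. Let $U_t=P_t+\|w_t\|^2/(4\eta)$. The cross term in $\|w_{t+1}\|^2/(4\eta)$ cancels the one in (\ref{D2}), so
\[
U_{t+1}-U_t\le\tfrac14\|w_t\|^2-\tfrac{3-\eta}4\|g_{t+1}\|^2 .
\]
Since $P_t\ge0$, we have $\frac14\|w_t\|^2\le\eta U_t$. Therefore
\[
\tfrac{3-\eta}4\|g_{t+1}\|^2\le(1+\eta)U_t-U_{t+1}.
\]
Divide by $(1+\eta)^{t+1}$ and sum, using $U_t\ge0$ and $U_0\le\Delta+1/(4\eta)$.
\end{proof}

\begin{lemma}\label{Lexp}
If $n\ge5$, then $N_v\ge\frac12(\sqrt3\eps)^{-(n-3)}$.
\end{lemma}
\begin{proof}
Let $k=n-3$ and $T<\frac12(\sqrt3\eps)^{-k}$. Choose $G>\eps$ with $G^2\le2\Delta$ and $2T(\sqrt3G)^k\le1$. Fix a three-dimensional subspace $W$. At time $t<T$, answer with $F_t=0$ and a vector $g_t\in W$ of norm $G$. For $t\ge1$, choose it orthogonal to both $g_{t-1}$ and $x_t-x_{t-1}$. Draw $a$ from the unit ball of $W^\perp$.

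The right side of (\ref{C}) equals $4G^2$. For times $s<t$, the left side is at least $\|\Pi(y_t-y_s)\|^2$. When $s=t-1$, the component along $g_t$ adds $G^2$ to this bound. It therefore suffices that $\|\Pi(y_t-y_s)\|$ be at least $\sqrt3G$ for consecutive times and at least $2G$ otherwise. By (\ref{vol}), this fails with probability at most
\[
T(\sqrt3G)^k\Big[1+\sum_{j\ge2}\Big(\frac2{\sqrt3\,j}\Big)^k\Big]<1,
\]
because the bracket is at most $1+\frac43(\frac{\pi^2}6-1)<2$. Lemma \ref{ext} gives a cost with $\varphi(0)-\inf\varphi\le G^2/2\le\Delta$. Hence $N_v>T$.
\end{proof}

The matching upper bound combines a covering of the velocities with a perceptron-type count of corrections.

\begin{lemma}\label{Lcov}
If $\sqrt3\eps<1$, then $\limsup_nN_v^{1/n}\le1/(\sqrt3\eps)$.
\end{lemma}
\begin{proof}
Fix $0<r<\sqrt3\eps$, and put $\theta=3-r^2/\eps^2$ and $M=\lceil48/\theta^2\rceil$. By Rogers' theorem \cite{Rog}, for large $n$ the unit ball is covered by $K\le Cn^{5/2}r^{-n}$ balls of radius $r$, where $C$ is an absolute constant. After projection, their centres lie in the unit ball.

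Use (\ref{step}), starting with $v_0$ equal to the first centre. Call step $t$ \emph{good} if the observable quantity $P_{t+1}-P_t$ is at most $-\theta\eps^2/8$, and \emph{bad} otherwise. After a good step, keep $v_{t+1}=v_t$. After a bad step, let $v_{t+1}$ be the projection of $v_t-\theta g_{t+1}/4$ onto the unit ball. After every $M$th bad step, instead let $v_{t+1}$ be the next centre.

Suppose that all gradients so far have norm greater than $\eps$. At a bad step with $\|w_t\|\le r$, (\ref{D2}) gives
\[
\ip{w_t}{g_{t+1}}\ge\tfrac\theta4\|g_{t+1}\|^2 .
\]
The correction therefore decreases $\|w_t\|^2$ by at least $\theta^2\eps^2/16$. As $r^2<3\eps^2$, fewer than $M$ bad steps can follow the choice of a centre within $r$ of $a$. Thus there are at most $KM$ bad steps in total.

By (\ref{D2}), each bad step raises $P_t$ by at most $\|w_t\|^2/3\le4/3$. Since $P_0\le\Delta$ and $P_t\ge0$, there are at most $8(\Delta+4KM/3)/(\theta\eps^2)$ good steps. Hence $N_v=O(K)$ uniformly in $n$. Take $n$th roots, let $n\to\infty$, and then let $r\to\sqrt3\eps$.
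\end{proof}

\begin{lemma}\label{Lrand}
Theorem \ref{T1}(c) holds.
\end{lemma}
\begin{proof}
Choose $G\in(\eps,1/\sqrt3)$ and $\delta\in(0,G/2)$ such that $G\delta+G^2/2\le\Delta$ and
\begin{equation}\label{del}
(1-2\delta)^2+(G-2\delta)^2\ge4G^2+8G\delta .
\end{equation}
Let $H\ge9$ and $\ell=3\sqrt H$. Draw $Z$ uniformly from $[0,H)$ and put $R=H+Z$. Independently, draw a uniformly random orthonormal system $u_0,\dots,u_{T-1},a$ in $u^\perp$. We prescribe two kinds of triples.
\begin{itemize}
\item For $0\le t<T$, the \emph{inner family} $t$ consists of the triples $(y,G\ip{u_t}{y},Gu_t)$ with $\|y\|\le R-\ell$, $|\ip{a}{y}+t|\le\delta$, and $|\ip{u_j}{y}|\le\delta$ for all $j\ge t$.
\item For $k\in\mathbb Z$, the \emph{outer family} $k$ consists of the triples $(y,G(\ip{u}{y}-kH),Gu)$ with $\|y\|\ge R+\ell$ and $Z+\ell\le\ip{u}{y}-kH\le Z+H-\ell$.
\end{itemize}
Triples in one family come from an affine function, so they are compatible. For inner families $s<t$, keep only the components along $a$ and $u_t$ on the left of (\ref{C}). Then (\ref{del}) gives compatibility. In all other cases $\|y'-y\|^2\ge4\ell^2=36H$ and $|F'-F|\le2H$, so (\ref{S}) holds. The origin belongs to inner family $0$. Lemma \ref{ext} therefore gives a cost in $\G_{1,1,\Delta}$.

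Fix the seed. For a query $x$ at time $t$, consider three possible answers: $(G\ip{u_t}{x},Gu_t)$, and $(G(\ip{u}{x}-kH),Gu)$ for the two integers $k$ with $\ip{u}{x}-kH\in[0,2H)$. These generate a tree of fewer than $3^T$ queries at times $t<T$. A query at depth $t$ depends only on $u_0,\dots,u_{t-1}$.

Except with probability $3^T(4\ell+2T)/H$ over $Z$, every query $x$ in the tree satisfies
\[
\big|\|x\|-R\big|\ge\ell+T,\qquad\dist(\ip{u}{x}-Z,H\mathbb Z)\ge\ell .
\]
Given $u_0,\dots,u_{t-1}$, each of $u_t,\dots,u_{T-1},a$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality, except with probability $3^T(T+1)4H^2/(\delta^2(n-T))$, every query of norm at most $2H$, at every depth $t$, has inner product at most $\delta$ in absolute value with all these vectors.

Choose $H$ and then $n$ so that the two probabilities sum to less than $0.01$. Outside the exceptional events, induction shows that the actual run follows a branch of the tree, with each $y_t$ in inner family $t$ or in an outer family. Thus $\|g_t\|=G$ for all $t<T$. Averaging over the seed and applying Fubini's theorem gives one cost with the required property.
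\end{proof}

The next four lemmas treat a fixed dimension. The first uses a search along a curve in parameter space, a device from universal adaptive control \cite{Mar}. Here a H\"older estimate prevents the search from passing the true velocity.

\begin{lemma}\label{Lvup}
There is a value-gradient algorithm such that, for all $T\ge1$,
\[
\sum_{t<T}\|g_t\|^2\le2(F_0-F_T)+80\,T^{\max\{0,1-2/n\}} .
\]
\end{lemma}
\begin{proof}
Use (\ref{step}), and define the observable number $r_t\ge0$ by
\[
r_t^2=\max\{0,\ 2(F_{t+1}-F_t)+\|g_t\|^2\}.
\]
It suffices to bound $\sum_{t<T}r_t^2$. By (\ref{D1}), $r_t\le\|v_t-a\|$.

\textbf{Case 1:} $n\le2$. Let $h:[0,1]\to[-1,1]^2$ be Hilbert's space-filling curve. Parameters at distance between $4^{-j-1}$ and $4^{-j}$ are mapped into equal or adjacent squares of side $2^{1-j}$. Hence $\|h(\tau)-h(\tau')\|^2\le80|\tau-\tau'|$. For $n=1$, use the first coordinate of $h$. Set
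\begin{equation}\label{hil}
v_t=h(\tau_t),\qquad\tau_0=0,\qquad\tau_{t+1}=\tau_t+r_t^2/80 .
\end{equation}
Write $a=h(\tau^*)$. If $\tau_t\le\tau^*$, then $r_t^2\le80(\tau^*-\tau_t)$, so $\tau_{t+1}\le\tau^*$. Thus $\sum_tr_t^2\le80$.

\textbf{Case 2:} $n\ge3$. Let $v_t$ be any point of the unit ball with $\|v_t-v_s\|\ge r_s$ for all $s<t$. Such a point exists because $a$ is one. If $j$ steps have $r_t\ge\rho>0$, then $\rho\le2$ and the corresponding $v_t$ are $\rho$-separated. By volume, $j\le(1+2/\rho)^n\le(4/\rho)^n$. The $j$th largest $r_t$ is therefore at most $4j^{-1/n}$, and $\sum_{t<T}r_t^2\le48T^{1-2/n}$.
\end{proof}

\begin{lemma}\label{Lvlow}
Let $n\ge2$, and let $b_0\ge b_1\ge\dots\ge0$ be a finite or infinite sequence with $\sum_t(4b_t)^n\le\frac12$. For every value-gradient algorithm, there is a cost with $\varphi(0)-\inf\varphi\le b_0^2/2$ on which $g_t=b_tu$ for all these $t$.
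\end{lemma}
\begin{proof}
Answer with $F_t=0$ and $g_t=b_tu$, and draw $a$ from the unit ball of $\R^n$. By (\ref{S}), times $s<t$ are compatible if $\|y_t-y_s\|\ge4b_s$. By (\ref{vol}), this fails for some pair with probability at most $\sum_s(4b_s)^n\sum_{j\ge1}j^{-n}<1$. Now apply Lemma \ref{ext}.
\end{proof}

\begin{lemma}\label{Lgup}
$N_g\le\lceil4\Delta/\eps^2\rceil\,4^{(1+18/\eps)^n}$.
\end{lemma}
\begin{proof}
Let $r=\eps/9$ and $M=\lceil4\Delta/\eps^2\rceil$. A maximal $r$-separated subset of the unit ball has $K\le(1+2/r)^n$ points. The closed $r$-balls about them cover the unit ball, which is connected. Hence the graph joining points at distance at most $2r$ is connected. Traversing a spanning tree gives a walk $v^{(0)},v^{(1)},\dots$ with fewer than $2K$ terms which visits every point.

Apply (\ref{step}) with $v_t=v^{(j)}$ for $M2^j$ steps, for $j=0,1,\dots$ in turn. This takes fewer than $M4^K$ steps. For some $k$ we have $\|v^{(k)}-a\|\le r$, and so $\|v^{(k-i)}-a\|\le(2i+1)r$. Sum (\ref{D1}) up to the end of block $k$. Since $\sum_{i\ge0}(2i+1)^22^{-i}=34$, we obtain $\sum\|g_t\|^2\le2\Delta+34M2^kr^2$. There are at least $M2^k$ terms, so one of them is at most $2\Delta/M+34r^2<\eps^2$.
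\end{proof}

\begin{lemma}\label{Lglow}
If $n\ge2$, then $N_g\ge m_02^{(16\eps)^{-n}/2}$, where $m_0=\lfloor\Delta/(9\eps^2)\rfloor$.
\end{lemma}
\begin{proof}
Assume $m_0\ge1$, and let $T\ge1$ be smaller than the stated bound. Choose $G>\eps$ such that $8G^2m_0\le\Delta$ and $2(16G)^n\log_2(T/m_0)<1$. Answer every query with $Gu$. Draw $a$ from the unit ball of $\R^n$, and let $\nu(R)$ be the number of $t<T$ with $\|y_t\|<R$.

Consider $m\in\{m_0,2m_0,4m_0,\dots\}$. By (\ref{vol}) with $s=0$, the expected number of $t\ge m$ with $\|y_t\|<16Gm$ is at most
\[
(16G)^n\sum_{t\ge m}(m/t)^2\le2m(16G)^n .
\]
Markov's inequality gives $\Pr(\nu(16Gm)>2m)\le2(16G)^n$. This event is empty unless $2m<T$, which leaves at most $\max\{0,\log_2(T/m_0)\}$ values of $m$. We can therefore fix $a$ such that $\nu(16Gm)\le2m$ for every $m$. It follows that
\begin{equation}\label{count}
\nu(R)\le R/(4G)\quad\text{for all }R\ge8Gm_0 .
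\end{equation}

Let $d(r)=\min_{t<T}\big|r-\|y_t\|\big|$, and define
\[
\varphi(y)=G\ip{u}{y}+\int_0^{\|y\|}d(r)\,dr .
\]
The function $d$ is $1$-Lipschitz and $0\le d(r)\le r$. Hence $\nabla\varphi(y)=Gu+d(\|y\|)y/\|y\|$ is $1$-Lipschitz, and $\nabla\varphi(y_t)=Gu$.

The zeros of $d$ split $[0,R]$ into at most $\nu(R)$ intervals. An interval of length $l$ contributes at least $l^2/4$ to the integral, so $\int_0^Rd\ge R^2/(4\nu(R))$. By (\ref{count}), $\varphi(y)\ge0$ when $\|y\|\ge8Gm_0$. Elsewhere $\varphi(y)\ge-8G^2m_0\ge-\Delta$. Since $\varphi(0)=0$, the cost is in $\G_{1,1,\Delta}$, and $N_g>T$.
\end{proof}

It remains to study the steady-state error. The positive results use switching among hypotheses, a standard device in adaptive control; see e.g.\ \cite{FB}. Identify a cost with the pair $(\nabla\varphi,a)$, and use the topology of locally uniform convergence. Each $\G_{1,1,\Delta}$ is then compact by the Arzel\`a--Ascoli theorem, since $\|\nabla\varphi(0)\|^2\le2\Delta$.

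\begin{lemma}\label{Lsw}
Let $\mathscr K_1,\mathscr K_2,\dots$ be compact sets of costs. Suppose that for each $j$ and each $t_0\ge1$ there is a routine which chooses $x_t$ for $t\ge t_0$, uses only gradients, and achieves $g_t\to0$ on $\mathscr K_j$. Then one gradient algorithm achieves $g_t\to0$ on $\bigcup_j\mathscr K_j$. The same holds for the property $\sum_t\|g_t\|^2<\infty$.
\end{lemma}
\begin{proof}
At each time, take the least $j$ such that some cost in $\mathscr K_j$ reproduces all the gradients observed so far. Run the routine for $j$, starting it afresh whenever $j$ changes. The index is nondecreasing and is bounded by an index of the true cost. It is therefore eventually constant. By compactness, one cost in the final $\mathscr K_j$ reproduces the entire sequence $(g_t)$. The guarantee of the routine for that cost gives the result.
\end{proof}

\begin{lemma}\label{Lpos}
Theorem \ref{T3}(c) holds. Also, for $n=1$ some gradient algorithm has zero steady-state error on $\G_{1,1}$.
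\end{lemma}
\begin{proof}
Suppose that $\|a-v\|\le\rho$, with $v$ and $\rho$ known. Let $v_t$ be the projection of $x_t/t$ onto the ball of radius $\rho$ about $v$. Then
\begin{equation}\label{avg}
\|w_t\|\le\min\{2\rho,\ \|y_t\|/t\}.
\end{equation}
All the parameters $v,\rho,R,p,q,\Delta$ below are rational, with $\rho>0$, so they define countably many compact sets.

For Theorem \ref{T3}(c), use the subsets of $\G_{1,1,\Delta}$ on which $\|a-v\|\le\rho$ and $\|\nabla\varphi(y)\|\ge2\rho$ for $\|y\|\ge R$. Following the direction of steepest descent at unit speed from $y$ shows that $\varphi(y)\ge\inf\varphi+2\rho(\|y\|-R)$. Run (\ref{step}) from any point. By (\ref{D1}) and (\ref{avg}), $F_{t+1}\le F_t$ when $\|y_t\|\ge R$. Otherwise, $F_{t+1}\le\max_{\|y\|\le R}\varphi(y)+2\rho^2$. Thus $F_t$ and $y_t$ are bounded. Now (\ref{avg}) gives $\sum\|w_t\|^2<\infty$, and (\ref{D1}) gives $\sum\|g_t\|^2<\infty$. Lemma \ref{Lsw} applies.

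For $n=1$, every cost belongs to a subset of some $\G_{1,1,\Delta}$ of one of the following two kinds.

\textbf{Case 1:} $\sigma\varphi'\ge0$ everywhere, for a given sign $\sigma$. Take $x_t=-2\sigma t$, so that $\sigma y_t\to-\infty$. Since $\varphi$ is bounded below, $\varphi'$ is integrable on the half-line $\sigma y\le0$. It is also Lipschitz, so $g_t\to0$.

\textbf{Case 2:} $|a-v|\le\rho$, $\varphi'(p)\le-4\rho$ and $\varphi'(q)\ge4\rho$. For $t=t_0,t_0+2,\dots$, choose numbers $c_t$ such that the intervals $[c_t-\rho/t,c_t+\rho/t]$ cover $[-1,1]$. This is possible because the harmonic series diverges. Query the pairs
\[
x_t=p+c_tt,\qquad x_{t+1}=q+c_tt+v
\]
until $g_t\le-2\rho$ and $g_{t+1}\ge2\rho$. This happens at the latest when $|c_t-a|\le\rho/t$.

Let $I$ be the closed interval between the resulting $y_t$ and $y_{t+1}$. Since $|q-p|\ge8\rho$, the difference $y_{t+1}-y_t$ has the sign $\sigma$ of $q-p$. Thus $\sigma\varphi'\le-2\rho$ at the left end of $I$, and $\sigma\varphi'\ge2\rho$ at the right end. The nondecreasing map $y\mapsto y-\sigma\varphi'(y)$ therefore sends $I$ into itself with a margin of $2\rho$ at each end. Continue from $x_{t+1}$ by applying (\ref{step}) to $\sigma\varphi$, with the estimate $v_t$ above. By (\ref{avg}), all later $y_s$ lie in $I$, and $\sum|w_s|^2<\infty$. As $\sigma\varphi$ is bounded on $I$, (\ref{D1}) gives $g_s\to0$. Lemma \ref{Lsw} completes the proof.
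\end{proof}

To defeat gradient algorithms in the plane, we need tall gradient pulses which rule out very few velocities. Let
\[
\Phi(z)=\int_0^1\min\{1,z/\lambda\}\,d\lambda .
\]
This function is nondecreasing and subadditive, and it equals $z\log(e/z)$ for $0<z\le1$. For a sequence $\beta$ on $\mathbb Z$, put
\[
\mathcal E(\beta)=\sum_{s<t}\Phi\Big(\frac{(\beta_t-\beta_s)^2}{(t-s)^2}\Big).
\]

\begin{lemma}\label{Lpulse}
There are finitely supported sequences $\beta\ge0$ for which $\max\beta$ is arbitrarily large while $\mathcal E(\beta)$ is arbitrarily small.
\end{lemma}
\begin{proof}
We use an iterated logarithmic cutoff, as in capacity estimates. For $J\ge8$, let $\theta=J^{-2/3}$ and
\[
\beta_t=\theta\max\{0,\ J-\log\log(|t|+3)\}.
\]
Then $\beta_0\to\infty$ as $J\to\infty$. Pairs with $|s|=|t|$ contribute nothing to $\mathcal E(\beta)$. For integers $3\le p<q$, at most four pairs $s<t$ have $\{|s|+3,|t|+3\}=\{p,q\}$, and each has $t-s\ge q-p$. For $z\ge1$ we have $\log z\le4(z^{1/4}-1)\le4(z-1)z^{-3/4}$. Hence
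\[
\log\log q-\log\log p\le\frac{\log(q/p)}{\log p}\le\frac{4(q-p)}{p^{1/4}q^{3/4}\log p}.
\]
The argument of $\Phi$ is therefore zero unless $\log\log p<J$, and it is at most $16\theta^2p^{-1/2}q^{-3/2}(\log p)^{-2}\le1$. With $C$ denoting absolute constants,
\begin{align*}
\mathcal E(\beta)&\le C\theta^2\log J\sum_{\log\log p<J}\ \sum_{q>p}\frac{\log q}{p^{1/2}q^{3/2}\log^2p}\\
&\le C\theta^2\log J\sum_{\log\log p<J}\frac1{p\log p}\le C\frac{\log J}{J^{1/3}} .
\end{align*}
This tends to zero as $J\to\infty$.
\end{proof}

\begin{lemma}\label{Lgimp}
There is an unbounded sequence $(b_t)$ such that, for $n\ge2$, every gradient algorithm observes $g_t=b_tu$ for all $t$ on some cost in $\G_{1,1}$.
\end{lemma}
\begin{proof}
Choose pulses $\beta^{(k)}$, $k\ge1$, with $\max\beta^{(k)}\ge k$ and $\sum_k\mathcal E(\beta^{(k)})<\frac14$. Put
\[
M_k=\sum_{j\le k}\sum_t(\beta^{(j)}_t)^2,\qquad R_k=16k^2M_k .
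\]
Translate the pulses so that their supports are disjoint and the $k$th lies in $t>k^2R_k^2+1$. Let $b=\sum_k\beta^{(k)}$. Then $(b_t-b_s)^2\le\sum_k(\beta^{(k)}_t-\beta^{(k)}_s)^2$, so $\mathcal E(b)<\frac14$. Answer with $g_t=b_tu$.

\emph{Choice of the velocity.} Draw $a$ from the unit disc of a plane. Almost surely the $y_t$ are distinct. Let $X_{st}=\|g_t-g_s\|^2/\|y_t-y_s\|^2$. By (\ref{vol}),
\[
\Pr(X_{st}>\lambda)\le\frac{(b_t-b_s)^2}{\lambda(t-s)^2}.
\]
Hence the expectation of $\min\{1,\sum_{s<t}X_{st}\}$ is at most $\mathcal E(b)<\frac14$. Thus, with positive probability,
\begin{equation}\label{en}
\sum_{s<t}X_{st}\le\tfrac14 .
\end{equation}
Let $\nu(R)$ count all $t\ge0$ with $\|y_t\|<R$. For $R\ge1$, its expectation is at most $1+\sum_{t\ge1}\min\{1,R^2/t^2\}\le3R$. So $\Pr(\nu(R_k)>k^2R_k)\le3/k^2$. By (\ref{vol}), the probability that $\|y_t\|<R_k$ for some $t$ in the $k$th pulse is at most $1/k^2$. By the Borel--Cantelli lemma, we can fix $a$ and $k_0$ such that (\ref{en}) holds and neither event occurs for any $k>k_0$.

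\emph{Choice of the values.} The algorithm does not see the $F_t$, so they may depend on $a$. In the complete directed graph on the times $t\ge0$, give the edge from $s$ to $t$ the weight
\[
\omega_{st}=\tfrac14\|D\|^2+\tfrac12\ip{g_s+g_t}{D}-\tfrac14\|g_t-g_s\|^2,
\]
where $D=y_t-y_s$. By (\ref{C0}), we need $F_t-F_s\le\omega_{st}$ for all $s\ne t$. As in the derivation of (\ref{S}),
\begin{equation}\label{edge}
\omega_{st}\ge\tfrac18\|D\|^2-\|g_s\|^2-\|g_t\|^2 .
\end{equation}

Consider a cycle through $m$ distinct times whose points $y_t$ have diameter $\delta$. Its length is at least $2\delta$, so $\sum\|D\|^2\ge4\delta^2/m$. Its total weight is unchanged if we subtract from each of its gradients their mean $\bar g$. By (\ref{en}), with sums over the times in the cycle,
\[
\sum_t\|g_t-\bar g\|^2=\frac1m\sum_{s<t}\|g_t-g_s\|^2\le\frac{\delta^2}{4m}.
\]
Applying (\ref{edge}) to the centred gradients shows that the cycle has nonnegative weight.

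Define $F_t$ as the infimum of the weights of paths from $0$ to $t$. Since no cycle has negative weight, simple paths suffice. By (\ref{edge}), the weight of a simple path, minus $\frac12\|g_t\|^2$, is at least
\[
\tfrac18\sum\|D\|^2-2M_k ,
\]
where $k$ is the largest index of a pulse met by the path. (Take $M_k=0$ if there is none.) If $k>k_0$, the path goes from $y_0=0$ to a point of norm at least $R_k$ within its first $\nu(R_k)\le k^2R_k$ edges. Then $\sum\|D\|^2\ge R_k/k^2=16M_k$. Consequently $F_t-\frac12\|g_t\|^2\ge-2M_{k_0}$ for all $t$. By definition $F_t\le F_s+\omega_{st}$, so Lemma \ref{ext} gives the required cost.
\end{proof}

\begin{lemma}\label{Lvimp}
If $n\ge4$, every value-gradient algorithm has $\limsup_t\|g_t\|=\infty$ on some cost in $\G_{1,1}$.
\end{lemma}
\begin{proof}
Call $p:\R\to[0,\infty)$ a \emph{profile} if $p'$ is $\frac12$-Lipschitz. Every profile satisfies $p\ge(p')^2$. Let $z_t=\ip{u}{x_t}$ and $c=1/100$. We will answer with $F_t=p_t(z_t)$ and $g_t=p_t'(z_t)u$, using profiles such that, for all $s<t$,
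\begin{equation}\label{slow}
|(p_t-p_{t-1})(z_s)|\le\frac ct,\qquad|(p_t'-p_{t-1}')(z_s)|\le\frac ct .
\end{equation}

\emph{Construction of the profiles.} Start with $p_0=0$. We proceed in stages $k=1,2,\dots$, and stage $k$ will end with $g_t=ku$. Suppose it begins after time $T$. Choose a profile $q$ which agrees with $p_T$ on a bounded open interval containing $z_0,\dots,z_T$, and a point $\zeta$ to the left of that interval, such that
\[
q(\zeta)\ge4k^2,\quad q'(\zeta)=k,\quad q'(z)=k\ \text{for large }z .
\]
To construct $q$, continue $p_T$ outwards from each end of the interval with second derivative $\frac12$ over a long distance. This stays above $p_T$ and becomes arbitrarily high and steep. Then use second derivative $-\frac12$ until the slope equals $k$. On the right, continue linearly. On the left, call this point $\zeta$ and continue with second derivative $\frac12$, which loses at most $k^2$ in height.

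Let $\bar q$ be the profile which equals $q$ on $(-\infty,\zeta]$ and has slope $k$ on $[\zeta,\infty)$. Both $|q-\bar q|$ and $|q'-\bar q'|$ are bounded by some $B>0$. For $t>T$, put
\[
p_t=q+\lambda_t(\bar q-q),\quad\lambda_t=\min\Big\{1,\ \frac cB\sum_{j=T+1}^t\frac1j\Big\}.
\]
End the stage at the first $t$ with $\lambda_t=1$ or $z_t<\zeta$. If $z_t\ge\zeta$, then $p_t'(z_t)=k$. If $z_t<\zeta$, then before answering redefine $p_t$ to the left of $\zeta$ by
\[
p_t'(z)=k-\tfrac12\dist(z,\{z_t,\zeta\}).
\]
The integral estimate in Lemma \ref{Lglow} gives $p_t(\zeta-r)\ge4k^2-kr+r^2/16\ge0$. So $p_t$ is a profile, and again $p_t'(z_t)=k$. No earlier $z_s$ lies to the left of $\zeta$, so (\ref{slow}) holds throughout.

\emph{Choice of the velocity.} For $s<t$, let $S=\sum_{j=s+1}^tc/j$. Bounding $S$ directly and $S^2$ by the Cauchy--Schwarz inequality gives $S+S^2\le3c(t-s)/(s+1)$. Draw $a$ from the unit ball of a three-dimensional subspace of $u^\perp$. By (\ref{vol}), the inequalities
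\begin{equation}\label{sep}
\|\Pi(y_t-y_s)\|^2\ge4(S+S^2)
\end{equation}
hold for all $s<t$, except with probability at most $(12c)^{3/2}(\sum_{j\ge1}j^{-3/2})^2<1$. Fix such an $a$.

Let $d=z_t-z_s=\ip{u}{y_t-y_s}$. Applying (\ref{C0}) to $2p_t$ gives
\begin{multline*}
\left|p_t(z_t)-p_t(z_s)-\tfrac d2\left(p_t'(z_t)+p_t'(z_s)\right)\right|\\+\tfrac12\left(p_t'(z_t)-p_t'(z_s)\right)^2\le\tfrac18d^2 .
\end{multline*}
By (\ref{slow}), $p_t(z_s)$ and $p_t'(z_s)$ differ by at most $S$ from the answers at time $s$. The left side of (\ref{C0}) for the times $s,t$ is therefore at most
\[
\tfrac18d^2+S+\tfrac12S|d|+\tfrac12S^2\le\tfrac14d^2+S+S^2 .
\]
By (\ref{sep}), this is at most $\frac14\|y_t-y_s\|^2$. Finally, $F_t-\frac12\|g_t\|^2\ge0$, so Lemma \ref{ext} applies.
\end{proof}

\textit{Proof of Theorem \ref{T1}}:
Lemma \ref{Ldi} gives (\ref{disc}). If $\eps>\eps^*$, choose $\eta$ and then $T$ so that the right side of (\ref{disc}) is at most $(1-(1+\eta)^{-T})\eps^2$. The first $T$ weights sum to $1-(1+\eta)^{-T}$, so $\|g_t\|\le\eps$ for some $t\le T$. Part (b) follows from Lemmas \ref{Lexp} and \ref{Lcov}, and part (c) is Lemma \ref{Lrand}. $\hfill\blacksquare$

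\textit{Proof of Theorem \ref{T2}}:
Take $L=V=1$. The lower bound on $N_v$ follows from Lemma \ref{Lvlow} with $b_t$ constant and slightly larger than $\eps$. Lemma \ref{Lvup} gives $\min_{t<T}\|g_t\|^2\le2\Delta/T+80T^{-2/n}$, which implies the upper bound since $160<13^2$. The bounds on $N_g$ are Lemmas \ref{Lgup} and \ref{Lglow}. $\hfill\blacksquare$

\textit{Proof of Theorem \ref{T3}}:
Parts (a) and (c) follow from Lemmas \ref{Lpos} and \ref{Lgimp}. In part (b), the case $n\le2$ is Lemma \ref{Lvup}. For $n\ge3$, Lemma \ref{Lvlow} with $b_t$ a small multiple of $(t+1)^{-1/2}$ gives $\sum_t\|g_t\|^2=\infty$. The statement for $n\ge4$ is Lemma \ref{Lvimp}. $\hfill\blacksquare$

\section{Illustrative Example}\label{s4}

Consider a planar source localization problem. A vehicle measures the value and gradient of a concentration field which is carried by an unknown constant current $a$. With Gaussian patches of strengths $c_i>0$ and initial centres $s_i$, the cost is (\ref{cost}) with
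\[
\varphi(y)=-\sum_{i=1}^mc_i\exp\left(-\tfrac12\|y-s_i\|^2\right),
\]
and we may take $L=\sum_ic_i$. The gradient vanishes at infinity, so no sector bound with a positive lower slope holds. Nevertheless, the algorithm (\ref{step}), (\ref{hil}), suitably scaled, gives $g_t\to0$. Lemma \ref{Lvup} also gives $F_t\le F_0+40LV^2$. If $F_0<-40LV^2$, then $y_t$ stays in a compact sublevel set, and the distance from the vehicle to the moving set of stationary points tends to zero.

To see the size of the worst-case bounds, let $L=V=\Delta=1$, so that $\eps^*\approx0.577$. Gradient descent with unit step can have $\|g_t\|=1$ forever, even on a quadratic cost. By (\ref{disc}), the algorithm (\ref{di}) with $\eta=0.01$ reaches $\|g_t\|\le0.6$ within $350$ steps in every dimension. For $n=1000$, every deterministic algorithm needs more than $10^{20}$ steps to guarantee $0.55$. For $n=2$ and $\eps=10^{-3}$, fewer than $2\times10^8$ steps suffice with cost values, whereas more than $2^{1950}$ are necessary without them.

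\section{CONCLUSIONS}\label{s5}

For smooth nonconvex costs moving at constant velocity, the double integrator attains the optimal dimension-free accuracy $LV/\sqrt3$. A deterministic algorithm needs time exponential in the dimension to improve on it, and doubly exponential time for small errors if it uses only gradients. For $n\ge2$, knowing the model of the motion is not enough for a deterministic gradient algorithm to guarantee zero steady-state error. It is enough if the gradient stays away from zero at infinity.

Two questions remain open. For value-gradient algorithms with $n=3$, we have ruled out a square summable error, but have not decided whether $g_t\to0$ can be guaranteed. For randomized algorithms, we have determined the threshold, but not the complexity below it or the attainable steady-state error.

\begin{thebibliography}{99}
\bibitem{BCZ} N. Bastianello, R. Carli and S. Zampieri, ``Internal model-based online optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 689--696, 2024.
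\bibitem{BV} G. Bianchin and B. Van Scoy, ``The internal model principle of time-varying optimization,'' arXiv:2407.08037, 2024.
\bibitem{WPS} A. X. Wu, I. R. Petersen and I. Shames, ``A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking,'' arXiv:2508.21335, 2025.
\bibitem{VB1} B. Van Scoy and G. Bianchin, ``Temporal variabilities limit convergence rates in gradient-based online optimization,'' arXiv:2510.12512, 2025.
\bibitem{VB2} B. Van Scoy and G. Bianchin, ``Convex synthesis of first-order methods for time-varying smooth strongly convex optimization,'' arXiv:2604.09926, 2026.
\bibitem{WPUS} A. X. Wu, I. R. Petersen, V. Ugrinovskii and I. Shames, ``An online optimization algorithm for tracking a linearly varying optimal point with zero steady-state error,'' in \emph{Proc. American Control Conf.}, 2025, pp. 930--934; arXiv:2411.01826.
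\bibitem{IKIT} H. Iwakiri, T. Kamijima, S. Ito and A. Takeda, ``Prediction-correction algorithm for time-varying smooth non-convex optimization,'' arXiv:2402.06181, 2024.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, pp. 71--120, 2020.
\bibitem{CBS} S. Chewi, S. Bubeck and A. Salim, ``On the complexity of finding stationary points of smooth functions in one dimension,'' in \emph{Proc. Algorithmic Learning Theory}, 2023; arXiv:2209.07513.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{ALM} D. Azagra, E. Le Gruyer and C. Mudarra, ``Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces,'' \emph{J. Funct. Anal.}, vol. 274, 2018; arXiv:1706.02235.
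\bibitem{DS} Y. Drori and O. Shamir, ``The complexity of finding stationary points with stochastic gradient descent,'' in \emph{Proc. ICML}, 2020; arXiv:1910.01845.
\bibitem{Rog} C. A. Rogers, ``Covering a sphere with spheres,'' \emph{Mathematika}, vol. 10, pp. 157--164, 1963.
\bibitem{Mar} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Systems Control Lett.}, vol. 6, pp. 87--91, 1985.
\bibitem{FB} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, pp. 1097--1103, 1986.
\end{thebibliography}

\end{document}
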